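\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[breaklinks]{hyperref}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)},aysep={}}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\spnewtheorem*{defn}{Definition}{\bfseries}{\itshape}
\spnewtheorem*{exmp}{Example}{\bfseries}{\upshape}
\spnewtheorem*{rem}{Remark}{\bfseries}{\upshape}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\ddim}{\mathit{dim}}

\begin{document}

\title{One Ball per Point: A Short Proof of Linear-Size Universal
Discretization in Fixed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Linear-Size Universal Discretization}
\institute{}
\maketitle

\begin{abstract}
Shenmaier proved that, for fixed $\eps\in(0,1]$, any $n$ points in a metric
space of fixed doubling dimension admit $O(n)$ candidate centers such that
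every point of the space can be replaced by a candidate while its distance to
each input point grows by a factor of at most $1+\eps$. We give a short proof:
order the input by farthest-first traversal and discretize a single ball around
each point. Correctness and the size bound follow from the triangle inequality
and the definition of doubling dimension alone. With known subroutines, the
candidates are computed in time $O(n\ln n)$, for fixed $\eps$ and dimension, in
normed spaces and in doubling spaces equipped with a ball-covering oracle.

\medskip\noindent
\textbf{Keywords:} Clustering $\cdot$ Approximate centers $\cdot$
Discretization $\cdot$ Doubling dimension $\cdot$ Greedy ordering
\end{abstract}

\section{Introduction}
Let $X$ be a set of $n$ points in a metric space $(\M,\dist)$ and let
$\eps\in(0,1]$. A set $Y\subseteq\M$ is a \emph{$(1+\eps)$-collection} for $X$
if, for every $p\in\M$, some $p'\in Y$ satisfies
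\begin{equation}\label{approx}
\dist(u,p')\le(1+\eps)\,\dist(u,p)\quad\text{for all }u\in X.
\end{equation}

One such set discretizes many optimization problems at once. If each center of
a solution is moved to its substitute in $Y$, no point-to-center distance grows
by more than the factor $1+\eps$. So restricting the centers to $Y$ loses at
most this factor in $k$-Median and $k$-Center and at most its square in
$k$-Means, also in the presence of weights, capacities, or outliers.\medskip

\noindent\textbf{Related work.}
The notion is due to \citet{Shen2019}. Its linear size in fixed dimensions was
established by \citet{Shen2021} in three forms:
\begin{itemize}
\item[(A)] For any norm in $\mathbb R^d$, a $(1+\eps)$-collection of size
$(2/\eps)^{O(d)}n$ is computable in expected time
$2^{O(d)}n\ln n+(2/\eps)^{O(d)}n$.
\item[(B)] For the Euclidean norm, one of size
$S=2^{O(d)}(1/\eps)^{2d}\ln(2/\eps)\,n$ is computable deterministically in time
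$O(n\ln n)+S$.
\item[(C)] The bounds of (A), with $\ddim$ in place of $d$, hold in any space
of doubling dimension $\ddim$. Here the algorithm needs an oracle for covering
balls.
\end{itemize}
That proof assigns a lens to each pair of input points and covers it through
two sequences of $O(\ln(2/\eps))$ concentric balls, which gives a collection of
quadratic size. The pairs are then grouped by a well-separated pair
decomposition (WSPD) with separation of order $1/\eps$, and the coverings are
adjusted to serve a whole group. The linear size comes from the theorems of
\citet{CK} and \citet{HM} on the size of a WSPD.

The ingredients we use have clear precedents. Farthest-first traversal is
classical \citep{Gonzalez}, and Lemma~\ref{lem1} below is a variant of the
standard fact that its prefixes are nets. Attaching to each point a
neighborhood proportional to its insertion distance is a known device for
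sparse filtrations \citep{CJS} and for nearest-neighbor search graphs
\citep{HRR}. Discretizing balls around the input at selected scales underlies
approximate Voronoi diagrams \citep{HP,HK,AMVX}. Finally, the case distinction
in Lemma~\ref{lem2}, where $p$ is replaced either by its nearest input point or
by a point very close to $p$, is that of \citet{Shen2021}; we reprove the
estimates it needs.\medskip

\noindent\textbf{Our contributions.}
We show that $n-1$ balls are enough. Let $x_1,\dots,x_n$ be a farthest-first
ordering of $X$ and let $r_k$ be the distance from $x_k$ to the nearest earlier
point. For each $k\ge2$, cover the ball of radius $8r_k$ around $x_k$ by balls
of radius $\eps^2r_k/4$. Then $X$ and the centers of the small balls form a
$(1+\eps)$-collection. The proof consists of two short lemmas, valid in every
metric space. It has no lenses, no sequences of radii, no quadratic stage, and
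no pair decomposition, and in fixed dimension the linear size is visible from
the construction.

Outside results are needed only for the running time. We quote a fast algorithm
for the ordering and, for normed spaces, an algorithm for covering the unit
ball. The earlier proof depends on both as well, since the ordering is the
first stage of the WSPD algorithm of \citet{HM}.

Theorems~\ref{th1} and~\ref{th2} contain (A) and (C), with deterministic
algorithms. Theorem~\ref{th1} also gives the size bound of (B) for every norm
and without the factor $\ln(2/\eps)$. Its running time begins with
$2^{O(d)}n\ln n$, whereas (B) has the term $O(n\ln n)$, inherited from a
Euclidean subroutine. A remark in Sect.~3.3 shows that the same subroutine
gives the same term in our construction.

\section{Basic definitions and properties}
We assume that $n\ge2$, since a single point is a $(1+\eps)$-collection for
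itself. A point $p'$ satisfying \eqref{approx} is called a
\emph{$(1+\eps)$-approximation} of $p$. We write $B(z,r)$ for the closed ball
in $\M$ with center $z$ and radius $r$, and $\dist(A,p)$ for the distance from
$p$ to the nearest point of a finite set $A$. A finite set $C\subseteq\M$ is a
\emph{$\rho$-cover} of a ball if $\dist(C,p)\le\rho$ for each point $p$ of this
ball.

\begin{defn}
The \emph{doubling dimension} of $\M$ is the least $\ddim\ge0$ for which each
ball $B(z,r)$ has an $r/2$-cover with at most $2^{\ddim}$ points.
\end{defn}

Note that $\ddim\ge1$: otherwise, repeated halving would place two distinct
points in an arbitrarily small ball.

\begin{exmp}
For any norm in $\mathbb R^d$ and any $\sigma\in(0,1)$, the unit ball has a
$\sigma$-cover with at most $(1+2/\sigma)^d$ points. Take a maximal subset of
it with pairwise distances greater than $\sigma$. The balls of radius
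$\sigma/2$ around its points are disjoint and lie in
$B(\mathbf 0,1+\sigma/2)$, so comparing volumes gives the bound. In particular,
$\ddim\le d\log_25$.
\end{exmp}

Running times are measured as in \citet{HM}: distance evaluations and basic
numerical operations have unit cost. A norm is presented by its unit ball in
the standard oracle model for convex bodies. The subroutines behind (A) and (C)
use the same conventions.

\section{Linear-size $(1+\eps)$-collections}

\subsection{Basic facts on greedy orderings}
For an ordering $x_1,\dots,x_n$ of $X$, put $X_k=\{x_1,\dots,x_k\}$. The
\emph{insertion distance} of $x_k$, $k\ge2$, is $r_k=\dist(X_{k-1},x_k)$.

\begin{defn}
An ordering is \emph{$2$-greedy} if $\dist(X_{k-1},x)\le2r_k$ for all $x\in X$
and $k=2,\dots,n$.
\end{defn}

Such an ordering always exists: start anywhere and let $x_k$ be a point of $X$
farthest from $X_{k-1}$. This takes time $O(n^2)$. The slack of $2$ is there
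only to allow faster algorithms.

\begin{fact}\label{f1}
{\rm(\citealp[Sect.~3.1--3.3]{HM}; \citealp[Sect.~4--5]{CSS})}
For an $n$-point metric space of doubling dimension $\ddim$, a $2$-greedy
ordering with its insertion distances can be computed in time
$2^{O(\ddim)}n\ln n$.
\end{fact}

These algorithms achieve the factors $1+1/n^2$ and $1+1/n$, respectively, in
place of~$2$. The first is randomized and its time is expected, which suffices
for (A) and (C); the second is deterministic. Fact~\ref{f1} applies to any
finite $X\subseteq\M$, because passing to a subset at most doubles the
dimension: halve the radius twice, then move the centers into the subset.

\subsection{One ball per point}
\noindent\textbf{Idea of the construction.}
The input point $x$ nearest to $p$ can fail to approximate $p$ only because of
another input point $y$, and then the distance from $p$ to $x$ is between
$\eps\,\dist(x,y)/2$ and $\dist(x,y)$. So all we need to know about a pair
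$x,y$ is its rough position and its rough length. A greedy ordering records
both.

\begin{defn}
Let $x,y\in X$ be at distance $D>0$. A point $z\in X$ and a number $r$ form an
\emph{anchor} $(z,r)$ for $x,y$ if
$$\dist(\{x,y\},z)\le D/3\quad\text{and}\quad D/6\le r\le2D.$$
\end{defn}

\begin{lemma}\label{lem1}
In a $2$-greedy ordering, any two distinct points $x,y\in X$ have an anchor
among $(x_2,r_2),\dots,(x_n,r_n)$.
\end{lemma}

\begin{proof}
Let $D=\dist(x,y)$ and take the least $k$ for which $X_k$ meets both of the
disjoint balls $B(x,D/3)$ and $B(y,D/3)$. By symmetry, we may assume that $x_k$
lies in the first ball. Then $X_{k-1}$ meets the second ball, so $k\ge2$ and
$r_k\le D/3+D+D/3<2D$. By the choice of $k$, the set $X_{k-1}$ misses the first
ball, so $2r_k\ge\dist(X_{k-1},x)>D/3$.\qed
\end{proof}

\begin{lemma}\label{lem2}
Suppose that a list $L$ contains an anchor for any two distinct points of $X$
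and that $C$ is an $\eps^2r/4$-cover of $B(z,8r)$ for each $(z,r)\in L$. Then
$X\cup C$ is a $(1+\eps)$-collection for $X$.
\end{lemma}

\begin{proof}
Let $p\in\M$ and let $x$ be a point of $X$ nearest to $p$. If $x$ is a
$(1+\eps)$-approximation of $p$, we are done. Otherwise, some $y\in X$
satisfies $D:=\dist(x,y)>(1+\eps)\,\dist(y,p)$. Hence
$\dist(x,p)\le\dist(y,p)<D$ and
$$\dist(x,p)\ge D-\dist(y,p)>D-\frac{D}{1+\eps}\ge\frac{\eps D}{2}.$$
Take an anchor $(z,r)\in L$ for $x,y$. Since $\dist(z,p)\le D/3+D\le8r$, there
is a point $c\in C$ with
$$\dist(p,c)\le\eps^2r/4\le\eps^2D/2\le\eps\,\dist(x,p).$$
For every $u\in X$, the choice of $x$ now gives
$\dist(u,c)\le\dist(u,p)+\eps\,\dist(x,p)\le(1+\eps)\,\dist(u,p)$.\qed
\end{proof}

It remains to cover the $n-1$ balls $B(x_k,8r_k)$. For all of them, the ratio
of the small radius to the large one is the same number
$$\sigma=\eps^2/32.$$

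\subsection{Linear-size $(1+\eps)$-collections in a normed space}
In a normed space, one $\sigma$-cover of the unit ball serves for every $k$.
Its size is bounded in the Example, and it can be built independently of the
input:

\begin{fact}\label{f2}
{\rm(\citealp{Dadush}; see also \citealp{ALSV})}
For any norm in $\mathbb R^d$ and any $\sigma\in(0,1)$, a deterministic
algorithm lists a $\sigma$-cover of the unit ball in time $2^{O(d)}m$, where
$m$ is the least size of such a cover.
\end{fact}

\begin{theorem}\label{th1}
Let $\eps\in(0,1]$ and let $X$ consist of $n$ points in $\mathbb R^d$ with an
arbitrary norm. Then $X$ has a $(1+\eps)$-collection of size
$2^{O(d)}(1/\eps)^{2d}n$, and a deterministic algorithm finds one in time
$2^{O(d)}n\ln n+2^{O(d)}(1/\eps)^{2d}n$.
\end{theorem}

\begin{proof}
Take a $2$-greedy ordering of $X$ and a $\sigma$-cover $N$ of the unit ball
with $2^{O(d)}(1+2/\sigma)^d=2^{O(d)}(1/\eps)^{2d}$ points. The set
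$x_k+8r_kN$ is an $\eps^2r_k/4$-cover of $B(x_k,8r_k)$. By Lemmas~\ref{lem1}
and~\ref{lem2},
$$X\cup\bigcup_{k=2}^n\,(x_k+8r_kN)$$
is a $(1+\eps)$-collection, and it has at most $n+(n-1)|N|$ points. Since
$\ddim=O(d)$, the ordering takes time $2^{O(d)}n\ln n$ by Fact~\ref{f1}. The
set $N$ takes time $2^{O(d)}(1/\eps)^{2d}$ by Fact~\ref{f2}, and writing the
output takes time $O(dn|N|)$.\qed
\end{proof}

\begin{rem}
The term $O(n\ln n)$ in (B) is the cost of the deterministic Euclidean
algorithm of \citet{CK}, which can replace Fact~\ref{f1} as a supplier of
anchors. With separation $3$, it returns $s$ pairs $\{A,A'\}$ of subsets of $X$
such that any two distinct points lie on opposite sides of some pair, and the
diameters of $A$ and $A'$ are at most a third of the distance between these
sets. Fix $a\in A$ and $a'\in A'$ in each pair. If $x\in A$ and $y\in A'$ are
at distance $D$, then $\dist(x,a)\le D/3$ and $\dist(y,a')\le D/3$. Hence
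$D/3\le\dist(a,a')\le5D/3$, and $(a,\dist(a,a'))$ is an anchor for $x,y$.

If the pairs are found in time $T$, Lemma~\ref{lem2} therefore yields a
collection of size at most $n+s|N|$ in time $T+O(dn)+2^{O(d)}(1/\eps)^{2d}s$.
The proof of (B) quotes the bounds of Callahan and Kosaraju in a form that
gives $s=2^{O(d)}n$ and $T=O(n\ln n)+2^{O(d)}n$. With the same bounds we obtain
(B), without the factor $\ln(2/\eps)$. Callahan and Kosaraju regard $d$ as a
constant, so any dependence on $d$ hidden in their bounds affects (B) and this
remark alike. Theorems~\ref{th1} and~\ref{th2} do not use these bounds.
\end{rem}

\subsection{Linear-size $(1+\eps)$-collections in a doubling space}
In a doubling space, the covers are obtained by repeated halving.

\begin{theorem}\label{th2}
Let $\eps\in(0,1]$ and let $X$ consist of $n$ points in a metric space of
doubling dimension $\ddim$. Then $X$ has a $(1+\eps)$-collection of size at
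most
$$n+(n-1)(8/\eps)^{2\,\ddim}=(2/\eps)^{O(\ddim)}n.$$
Suppose also that an oracle, given any ball $B(z,r)$, returns an $r/2$-cover of
it with $2^{O(\ddim)}$ points in time $2^{O(\ddim)}$. Then a deterministic
algorithm finds a $(1+\eps)$-collection of size $(2/\eps)^{O(\ddim)}n$ in time
$2^{O(\ddim)}n\ln n+(2/\eps)^{O(\ddim)}n$.
\end{theorem}

\begin{proof}
Take a $2$-greedy ordering of $X$ and put $j=\lceil\log_2(1/\sigma)\rceil$, so
that $1/\sigma\le2^j<(8/\eps)^2$. Starting from $B(x_k,8r_k)$, perform $j$
rounds, in each of which every current ball is replaced by at most $2^{\ddim}$
balls of half the radius that cover it. The final centers form an
$\eps^2r_k/4$-cover of $B(x_k,8r_k)$ with at most
$2^{j\,\ddim}\le(8/\eps)^{2\,\ddim}$ points. Lemmas~\ref{lem1} and~\ref{lem2}
give the first claim.

When the oracle performs the rounds, each of the $n-1$ covers has size
$2^{O(j\,\ddim)}=(2/\eps)^{O(\ddim)}$ and is computed within the same bound.
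Adding the time from Fact~\ref{f1} gives the second claim.\qed
\end{proof}

\section{Conclusion}
In any metric space, every point is either $(1+\eps)$-approximated by its
nearest input point or lies in one of $n-1$ balls read off a greedy ordering,
at a distance from the input of at least $\eps/32$ times the radius of that
ball. These balls do not depend on $\eps$. In fixed doubling dimension and for
fixed $\eps\in(0,1]$, each of them needs only a constant number of candidate
centers, and this accounts for the linear size of the universal discretization.

\end{document}
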